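\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{standingassumption}{Standing Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Cycle}{Cycle}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Superlinear Rates for Proximal Newton Methods\\ in Simple Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
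We consider the minimization of a smooth convex function $F$ over the solution set of a convex composite problem $\min f+g$. Bai, Mordukhovich, Zeng and Zhang recently obtained $R$-quadratic convergence for this problem, assuming that $f$ is a strictly convex function of a linear map, that both levels grow quadratically, and that the iterates are bounded. We give a globalized inexact proximal Newton method that needs none of these three hypotheses. Suppose that the Hessians are $\nu$-H\"older continuous and that the lower and upper levels grow with exponents $p,q\in[2,2+\nu)$, which the method does not know. Then its upper-level iterates converge with $Q$-order $b=(1+\nu)/(q-1)$. To leading order, accuracy $\varepsilon$ costs $\log_b\log(1/\varepsilon)$ evaluations of $F$ and $\log_a\log(1/\varepsilon)$ evaluations of $f$, where $a=(1+\nu)/(p-1)$. We prove that both counts, including their leading constants, are optimal among deterministic second-order methods, and that no such method guarantees superlinear convergence once $p$ or $q$ reaches $2+\nu$.
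\end{abstract}

\section{Introduction}

In simple bilevel optimization, a second criterion selects a point among the minimizers of a first one. We study the convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x)\quad\text{s.t.}\quad x\in X:=\argmin\varphi,\qquad \varphi:=f+g,
\end{equation}
where $F$ and $f$ are smooth and $g$ may be nonsmooth and extended-valued. Its solution set is denoted by $S$, and the optimal values of the two levels by $\varphi^*$ and $F^*$.

Most methods for \eqref{eq:problem} are of first order; see, for example, \cite{BS,SS}. Many rely on the penalized objective $\varphi+\sigma F$ with small or vanishing $\sigma>0$ \cite{Attouch,Solodov}, and H\"olderian growth of $\varphi$ is a standard hypothesis in their analysis \cite{Chen}. Newton-type steps have also been used for general bilevel programs with nonunique lower-level solutions, where the guarantees are polynomial bounds for approximate stationarity \cite{DYYZ}.

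For single-level problems, superlinear convergence without strong convexity is well developed. Regularized proximal Newton methods achieve it under H\"olderian error bounds \cite{MYZZ,LW}. Cubic and related regularizations \cite{NP,GN} achieve it under error bounds or uniform convexity \cite{YZS,DN,LPQ,LMZ}. In particular, uniform convexity of degree $p<3$ and a Lipschitz Hessian give the order $2/(p-1)$ \cite{DN}. Lower bounds of the form $\Omega(\log\log(1/\varepsilon))$ are known for uniformly convex problems in high dimension \cite{ASS,BB}; see \cite{Bai} for the borderline case.

The only superlinear result for \eqref{eq:problem} that we know of is due to Bai, Mordukhovich, Zeng and Zhang \cite[Theorem~3]{BMZZ}. They assume that $f=h\circ A$ with $h$ strictly convex, that the gradients are Lipschitz continuous, that $F$ is bounded below, and that the iterates are bounded. At an accumulation point they require metric subregularity of $\partial\varphi$, quadratic growth of $F$ on $X$, and locally Lipschitz Hessians. Their method, SiB-Newton, then converges $R$-superlinearly, and $R$-quadratically for a suitable parameter.

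The main obstacle to going further is that errors in the lower-level model are amplified by $1/\sigma$. When $f=h\circ A$ with $h$ strictly convex, a move along $X$ does not change $\nabla^2f$, and the analysis in \cite{BMZZ} depends on this. For general $f$ the Hessian varies along $X$. We use instead the fact that its \emph{null space} does not vary. It follows that the quadratic model of $\varphi$ at one lower-level solution describes $X$ exactly on a ball of fixed radius, and inherits the growth of $\varphi$ there. The model can therefore be built at a separate point $y$, which must approach $X$ but need not follow the upper-level iterate $x$. Each level then converges at its own speed.

Our contributions are as follows. Let the Hessians be $\nu$-H\"older continuous, let $p,q\in[2,2+\nu)$ be the growth exponents of the lower and upper levels, and put
\begin{equation}\label{eq:orders}
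a:=\frac{1+\nu}{p-1},\qquad b:=\frac{1+\nu}{q-1},\qquad \lambda(t):=\log\log\frac1t .
\end{equation}
First, we construct a local method whose upper-level iterates converge with $Q$-order $b$, for arbitrary convex $f$ (Theorem~\ref{thm:local}). It reaches accuracy $\varepsilon$ with
\begin{equation}\label{eq:counts}
\frac{\lambda(\varepsilon)}{\log a}+O(1)\ \text{ evaluations of $f$},\qquad
\frac{\lambda(\varepsilon)}{\log b}+O(1)\ \text{ evaluations of $F$}.
\end{equation}
Second, we globalize it. No error bound is needed for the optimality of accumulation points (Theorem~\ref{thm:global}). The local rates persist without a boundedness hypothesis, at the price of $O(\log^*(1/\varepsilon))$ further evaluations of $f$, where $\log^*$ is the iterated logarithm (Theorem~\ref{thm:main}). The problems treated in \cite{BMZZ} fall under $\nu=1$, $p=q=2$, where our rate is $Q$-quadratic. Third, we show that every deterministic second-order method needs both counts in \eqref{eq:counts} on a single problem in $\R^3$, and that the range of $p$ and $q$ cannot be extended upward (Theorem~\ref{thm:lower}).

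\begin{standingassumption}
The functions $F,f:\R^n\to\R$ are convex and twice continuously differentiable, $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and $S\ne\emptyset$.
\end{standingassumption}

Section~\ref{sec2} fixes notation and the measure of cost. Sections~\ref{sec3} and~\ref{sec4} contain the local and global analyses, and Section~\ref{sec5} proves the lower bounds.

\section{Preliminaries}\label{sec2}

We write $d_X:=\dist(\cdot,X)$ and $d_S:=\dist(\cdot,S)$. The closed ball of radius $r$ about a reference point $\bar x$ is $\B_r$. The sets $X$ and $S$ are closed and convex, so if $\bar x\in S$ the projections onto them map $\B_r$ into itself. The lower-level residual is
\begin{equation}\label{eq:residual}
R_L(y):=\|y-\widehat y\|,\qquad \widehat y:=\Prox_g(y-\nabla f(y)),\qquad\text{so that}\quad y-\widehat y-\nabla f(y)\in\partial g(\widehat y).
\end{equation}
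It is locally Lipschitz continuous and vanishes exactly on $X$.

The letter $C$ denotes a positive constant that may change from line to line. It never depends on $\sigma$, $\varepsilon$, the iteration index, or the variable points in an estimate. The same holds for the thresholds implicit in ``near $\bar x$'' and ``small $\sigma$''. We set $\lambda(0):=+\infty$ and often use that $\lambda$ is decreasing and that, for fixed $\gamma>0$,
\begin{equation}\label{eq:lambda}
\lambda(t^\gamma)=\lambda(t)+\log\gamma,\qquad \lambda(Ct^\gamma)=\lambda(t)+O(1)\quad(t\downarrow0).
\end{equation}

\begin{definition}\label{def:cost}
An evaluation of $f$ or of $F$ returns the value, gradient and Hessian of that function at one point. A second-order method knows $g$ and runs for infinitely many rounds. In each round it announces an estimate $x$ and then makes at most one evaluation. We let $N_f(\varepsilon)$ and $N_F(\varepsilon)$ be the numbers of evaluations of $f$ and $F$ up to and including the last round with $d_S(x)>\varepsilon$. Both are zero if there is no such round, and infinite if there are infinitely many.
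\end{definition}

Throughout, $\nu\in(0,1]$, $M>0$ and $\eta\in[0,1)$ are fixed parameters. No relation between $M$ and the problem data is required.

\begin{definition}
Let $Q$ be proper, closed and convex. A point $x^+=x+d$ is a regularized step for $Q$ from $x$ if
\begin{equation}\label{eq:step}
\bigl\|w+M\|d\|^\nu d\bigr\|\le\eta M\|d\|^{1+\nu}\qquad\text{for some }w\in\partial Q(x^+).
\end{equation}
\end{definition}

The minimizer of $Q+\frac{M}{2+\nu}\|\cdot-x\|^{2+\nu}$, used in \cite{NP,GN}, is always such a step. So is the minimizer of $Q+\frac\alpha2\|\cdot-x\|^2$ whenever $|\alpha-M\|d\|^\nu|\le\eta M\|d\|^\nu$. Note that \eqref{eq:step} gives $\|w\|\le2M\|d\|^{1+\nu}$. The next lemma is a perturbed form of the usual bound on the length of such steps; compare \cite{YZS}.

\begin{lemma}\label{lem:length}
Suppose that $s\in\operatorname{dom}Q$ and $\alpha,\beta\ge0$ satisfy $Q(u)\ge Q(s)-\alpha\|u-s\|-\beta$ for all $u$. Then every regularized step from $x$ satisfies
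\[
\|d\|\le C\bigl(\|x-s\|+\alpha^{1/(1+\nu)}+\beta^{1/(2+\nu)}\bigr),
\]
where $C$ depends only on $\nu,M,\eta$.
\end{lemma}
\begin{proof}
Let $r:=\|x-s\|$. The hypothesis, the subgradient inequality and \eqref{eq:step} give
\[
-\alpha(\|d\|+r)-\beta\le Q(x^+)-Q(s)\le\ip{w}{x^+-s}\le-M\|d\|^{1+\nu}\bigl[(1-\eta)\|d\|-(1+\eta)r\bigr].
\]
Hence either $\|d\|\le4r/(1-\eta)$, or $\frac12M(1-\eta)\|d\|^{2+\nu}\le2\alpha\|d\|+\beta$. Each alternative implies the claim.
\end{proof}

\section{A Two-Point Proximal Newton Method with Local Superlinear Convergence}\label{sec3}

\subsection{Two-Point Proximal Newton Method}

For $x,y\in\R^n$ and $\sigma\in(0,1)$, define the convex models
\begin{align*}
m_y(u)&:=f(y)+\ip{\nabla f(y)}{u-y}+\tfrac12\ip{\nabla^2f(y)(u-y)}{u-y}+g(u),\\
Q_{x,y,\sigma}(u)&:=\ip{\nabla F(x)}{u-x}+\tfrac12\ip{\nabla^2F(x)(u-x)}{u-x}+\sigma^{-1}m_y(u).
\end{align*}
A \emph{lower step} is a regularized step for $m_y$ from $y$. An \emph{upper step} is a regularized step for $Q_{x,y,\sigma}$ from $x$. Both models are a convex quadratic plus a multiple of $g$. For $y=x$, the second is the model of \cite{BMZZ} before regularization, up to scaling and an additive constant.

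\begin{algorithm}[ht]
\caption{The Newton cycle $\Cycle(x,y,\sigma)$}\label{alg:cycle}
\begin{algorithmic}[1]
\While{$R_L(y)>\sigma^{3/\nu}$}
\State Replace $y$ by a lower step from $y$.
\EndWhile
\Loop
\State Compute an upper step $x+d$ for $Q_{x,y,\sigma}$.
\State If $\|d\|^8>\sigma$, accept it and set $x:=x+d$. Otherwise reject it and \textbf{return} $(x,y)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

The local method starts from $y^0=x^0$ and $\sigma_0\in(0,1)$, and repeats Algorithm~\ref{alg:cycle}:
\begin{equation}\label{eq:local}
\sigma_{k+1}:=\sigma_k^2,\qquad (x^{k+1},y^{k+1}):=\Cycle(x^k,y^k,\sigma_{k+1}).
\end{equation}
The successive values of $x$ and $y$, including those inside a cycle, are the \emph{upper} and \emph{lower iterates}. The method evaluates $F$ once at each upper iterate and $f$ once at each lower iterate, and nowhere else. Its estimate is the current upper iterate.

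\subsection{Structural Properties and Local Assumptions}

We begin with the behavior of $f$ on $X$. Part (i) below is classical; see \cite{Mangasarian}. Part (ii) is a convex relative of the constant-rank property along the rulings of a developable hypersurface \cite{HN}. We prove both.

\begin{lemma}\label{lem:kernel}
Write $H:=\nabla^2f$.
\begin{enumerate}[label=(\roman*)]
\item The gradient $\nabla f$ has a constant value $\xi$ on $X$, the function $f-\ip{\xi}{\cdot}$ is constant on $X$, and $H(z)(z'-z)=0$ for all $z,z'\in X$.
\item The subspace $\Null H(z)$ is the same for all $z\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z,z'\in X$. The convex functions $f$ and $g$ have constant sum on $[z,z']$, so $f$ is affine there. Hence $z'$, like $z$, minimizes $f-\ip{\nabla f(z)}{\cdot}$. This gives the first two claims of (i). The third follows by differentiating $\nabla f$ along the segment.

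For (ii), subtract an affine function from $f$ to obtain a convex $\widetilde f$ that vanishes on $X$ together with its gradient. For $\theta\in(0,1)$, $z_\theta:=\theta z+(1-\theta)z'$ and $v\in\R^n$, convexity gives $\widetilde f(z_\theta+\theta tv)\le\theta\widetilde f(z+tv)$. Dividing by $t^2$ and letting $t\to0$, we get
\[
\theta\ip{H(z_\theta)v}{v}\le\ip{H(z)v}{v}.
\]
If $H(z)v=0$, then $H(z_\theta)v=0$ by positive semidefiniteness, and letting $\theta\downarrow0$ gives $H(z')v=0$. The roles of $z$ and $z'$ are symmetric.
\end{proof}

The local analysis uses two conditions at a point $\bar x$, with a common radius $\delta\in(0,1]$.

\begin{assumption}\label{as:growth}
There are $p,q\in[2,2+\nu)$ and $c>0$ such that
\[
\varphi(x)-\varphi^*\ge c\,d_X(x)^p\quad(x\in\B_\delta),\qquad
F(z)-F^*\ge c\,d_S(z)^q\quad(z\in X\cap\B_\delta).
\]
\end{assumption}

\begin{assumption}\label{as:holder}
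The Hessians $\nabla^2f$ and $\nabla^2F$ are $\nu$-H\"older continuous on $\B_\delta$ with a constant $L$.
\end{assumption}

Under Assumption~\ref{as:holder}, the quadratic Taylor models of $f$ and $F$ have errors at most $Lr^{2+\nu}$ in value and $Lr^{1+\nu}$ in gradient at distance $r$ within $\B_\delta$. For the rest of this section, $\bar x\in S$ is a point at which both assumptions hold. The orders $a,b$ in \eqref{eq:orders} then lie in $(1,2]$.

\begin{remark}
Metric subregularity of $\partial\varphi$ implies quadratic growth of $\varphi$ \cite[Proposition~1]{BMZZ}. The hypotheses of \cite{BMZZ} therefore imply ours with $\nu=1$ and $p=q=2$. Even for these exponents our class is larger. On $\R^2$, take $g=0$ and the Huber-type function $f(x)=\vartheta(\|x\|)-x_1$, where $\vartheta$ is smooth, even and convex, with $\vartheta(t)=t$ for $t\ge1$ and $\vartheta(t)>t$ for $t<1$. Then $X=\{(t,0):t\ge1\}$, and with $F(x)=\|x-(2,1)\|^2$ our assumptions hold at $\bar x=(2,0)$. However, $\nabla^2f(t,0)=\operatorname{diag}(0,1/t)$ varies along $X$, which is impossible if $f=h\circ A$ with $h$ strictly convex.
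\end{remark}

The next proposition is the key to the method. It replaces \cite[Lemma~1]{BMZZ}.

\begin{proposition}\label{prop:model}
There is a ball $B=\B_{\delta_1}$, with $0<\delta_1\le\delta$, such that for every $z\in X\cap B$,
\[
m_z=\varphi^*\ \text{ on }X,\qquad m_z-\varphi^*\ge\frac c4\,d_X^p\ \text{ on }B .
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:kernel}(ii), the symmetric matrices $H(z)$, $z\in X$, have a common null space. Since $H(\bar x)$ is positive definite on its orthogonal complement and $H$ is continuous, we can choose $\delta_1$ so that
\begin{equation}\label{eq:compare}
H(z)\succeq\tfrac12H(z')\qquad(z,z'\in X\cap B).
\end{equation}
Since $p<2+\nu$, we can also arrange that $L\delta_1^{2+\nu-p}\le c/2$.

By Lemma~\ref{lem:kernel}(i), the function $E(x):=f(z)+\ip{\xi}{x-z}+g(x)-\varphi^*$ does not depend on $z\in X$. It vanishes on $X$, and it is nonnegative because $-\xi\in\partial g(z)$. The same lemma gives
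\[
m_z(x)-\varphi^*=E(x)+\tfrac12\ip{H(z)(x-z')}{x-z'}\qquad(z,z'\in X).
\]
For $x\in X$, take $z'=x$ to obtain the first claim. For $x\in B$, take $z'=\Proj_X(x)$. Then \eqref{eq:compare}, the inequality $E\ge0$, and Taylor's formula at $z'$ yield
\[
m_z(x)-\varphi^*\ge\tfrac12\bigl(m_{z'}(x)-\varphi^*\bigr)\ge\tfrac12\bigl(\varphi(x)-\varphi^*-L\,d_X(x)^{2+\nu}\bigr)\ge\frac c4\,d_X(x)^p.\qedhere
\]
\end{proof}

\subsection{Local Superlinear Convergence}

We first treat lower steps, by a standard single-level argument. We then show that an accurate lower iterate provides an almost exact penalty for the constraint $x\in X$, and use this to analyze upper steps. Finally we count the steps.

\begin{lemma}\label{lem:lower}
For $y$ near $\bar x$ and every lower step $y^+$ from $y$,
\[
R_L(y)\le Cd_X(y),\quad d_X(y)\le CR_L(y)^{1/2},\quad \|y^+-y\|\le Cd_X(y),\quad d_X(y^+)\le Cd_X(y)^a.
\]
\end{lemma}
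\begin{proof}
The first estimate follows from the local Lipschitz continuity of $R_L$. For $u\in\B_\delta$ and $v\in\partial\varphi(u)$, convexity gives $\varphi(u)-\varphi^*\le\|v\|d_X(u)$, and hence
\begin{equation}\label{eq:subreg}
c\,d_X(u)^{p-1}\le\|v\|.
\end{equation}
By \eqref{eq:residual}, this applies to $u=\widehat y$ and $v=y-\widehat y+\nabla f(\widehat y)-\nabla f(y)$. Thus $d_X(y)\le R_L(y)+CR_L(y)^{1/(p-1)}$, and the second estimate follows because $p<3$.

Let $s:=\Proj_X(y)$. The vector $\nabla f(y)+\nabla^2f(y)(s-y)-\nabla f(s)$ belongs to $\partial m_y(s)$ and has norm at most $Ld_X(y)^{1+\nu}$. Lemma~\ref{lem:length} with $\beta=0$ gives the third estimate. Finally, let $d:=y^+-y$ and take $w$ from \eqref{eq:step}. The vector $w+\nabla f(y^+)-\nabla f(y)-\nabla^2f(y)d$ belongs to $\partial\varphi(y^+)$ and has norm at most $(2M+L)\|d\|^{1+\nu}$. Now \eqref{eq:subreg} gives the fourth estimate.
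\end{proof}

Put $\Lambda:=1+\max_B\|\nabla F\|$. As in \cite{BMZZ}, we estimate distances directly to $S$ by passing through the projection onto $X$.

\begin{proposition}\label{prop:penalty}
Let $\sigma\in(0,1)$. Let $P$ be either $(\varphi-\varphi^*)/\sigma$, or $(m_y-\varphi^*)/\sigma$ with $y$ near $\bar x$ and $R_L(y)\le\sigma^{3/\nu}$. Then
\begin{gather}
P\le C\sqrt\sigma\ \text{ on }X\cap B,\qquad P\ge\Lambda d_X-C\sqrt\sigma\ \text{ on }B,\label{eq:exact}\\
P+F-F^*\ge C^{-1}d_S^q-C\sqrt\sigma\ \text{ on }B.\label{eq:total}
\end{gather}
Moreover, for $x\in B$ and $v\in\partial(P+F)(x)$,
\begin{equation}\label{eq:distance}
d_S(x)\le C\bigl(\|v\|^{1/(q-1)}+\sigma^{1/(2q)}\bigr).
\end{equation}
\end{proposition}
\begin{proof}
For the second choice of $P$, let $z:=\Proj_X(y)$. The quadratic parts of $m_y$ and $m_z$ differ on $B$ by at most $C\|y-z\|^\nu$, which is at most $C\sigma^{3/2}$ by Lemma~\ref{lem:lower}. Proposition~\ref{prop:model} therefore gives
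\[
P\le C\sqrt\sigma\ \text{ on }X\cap B,\qquad P\ge\frac{c}{4\sigma}d_X^p-C\sqrt\sigma\ \text{ on }B.
\]
For the first choice of $P$, these bounds follow from Assumption~\ref{as:growth}. By comparing $t\ge0$ with $(4\Lambda\sigma/c)^{1/(p-1)}$, we see that
\[
\frac{c}{4\sigma}t^p\ge\Lambda t-\Lambda(4\Lambda\sigma/c)^{1/(p-1)}\ge\Lambda t-C\sqrt\sigma.
\]
This proves \eqref{eq:exact}.

Let $x\in B$ and $z':=\Proj_X(x)$. Then $F(x)\ge F(z')-(\Lambda-1)d_X(x)$, so
\[
P(x)+F(x)-F^*\ge d_X(x)+c\,d_S(z')^q-C\sqrt\sigma.
\]
Since $d_X(x)\le1$ and $d_S(x)\le d_X(x)+d_S(z')$, we obtain \eqref{eq:total}. The subgradient inequality between $x$ and $\Proj_S(x)$, together with \eqref{eq:exact}, gives $P(x)+F(x)-F^*\le C\sqrt\sigma+\|v\|d_S(x)$. Hence $d_S(x)^q\le C(\sqrt\sigma+\|v\|d_S(x))$, which implies \eqref{eq:distance}.
\end{proof}

Thus an accepted upper step makes superlinear progress, while a rejected one shows that $x$ is already accurate relative to $\sigma$, as we now verify.

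\begin{lemma}\label{lem:upper}
Let $x,y$ be near $\bar x$, let $\sigma$ be small, and suppose that $R_L(y)\le\sigma^{3/\nu}$. Let $x^+=x+d$ be an upper step.
\begin{enumerate}[label=(\roman*)]
\item If $\|d\|^8>\sigma$, then $\|d\|\le Cd_S(x)$ and $d_S(x^+)\le Cd_S(x)^b$.
\item If $\|d\|^8\le\sigma$, then $d_S(x)\le C\sigma^{1/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P:=(m_y-\varphi^*)/\sigma$, $Q:=Q_{x,y,\sigma}$, $s:=\Proj_S(x)\in\B_{\delta_1/2}$ and $r:=d_S(x)$. Consider the convex function
\[
\Theta(u):=P(u)-P(s)+\ip{\nabla F(s)}{u-s},\qquad \Theta(s)=0.
\]
Since $s$ minimizes $F$ on $X$, we have $\ip{\nabla F(s)}{u-s}\ge-\Lambda d_X(u)$. By \eqref{eq:exact}, $\Theta\ge-C\sqrt\sigma$ on $B$. This ball contains the ball of radius $\delta_1/2$ about $s$, so convexity along rays from $s$ gives $\Theta(u)\ge-C\sqrt\sigma(1+\|u-s\|)$ on $\R^n$. Using $\nabla^2F(x)\succeq0$, we obtain for all $u$
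\begin{align*}
Q(u)-Q(s)&\ge P(u)-P(s)+\ip{\nabla F(x)+\nabla^2F(x)(s-x)}{u-s}\\
&\ge\Theta(u)-Lr^{1+\nu}\|u-s\|\ge-\bigl(Lr^{1+\nu}+C\sqrt\sigma\bigr)\|u-s\|-C\sqrt\sigma .
\end{align*}
Lemma~\ref{lem:length} yields
\begin{equation}\label{eq:dbound}
\|d\|\le C(r+\sigma^{1/6}).
\end{equation}
In particular, we may assume that $x^+\in B$ and $\|d\|\le1$. With $w$ from \eqref{eq:step}, the vector $w+\nabla F(x^+)-\nabla F(x)-\nabla^2F(x)d$ belongs to $\partial(P+F)(x^+)$ and has norm at most $(2M+L)\|d\|^{1+\nu}$. By \eqref{eq:distance},
\begin{equation}\label{eq:newdist}
d_S(x^+)\le C\bigl(\|d\|^b+\sigma^{1/(2q)}\bigr).
\end{equation}

In case (i), $\sigma^{1/6}\le\sigma^{1/24}\|d\|$, so \eqref{eq:dbound} gives $\|d\|\le Cr$ for small $\sigma$. Also $\sigma^{1/(2q)}\le\|d\|^{4/q}\le\|d\|^b$, because $4/q\ge2/(q-1)\ge b$ for $q\ge2$. Thus \eqref{eq:newdist} proves (i). In case (ii), \eqref{eq:newdist} gives $d_S(x)\le\|d\|+d_S(x^+)\le C\sigma^{1/8}$, since $b>1$ and $q<3$.
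\end{proof}

Fix $C_1\ge1$ and $\rho\in(0,1)$ such that Lemmas~\ref{lem:lower} and~\ref{lem:upper} hold with $C=C_1$ for $x,y\in\B_\rho$ and $\sigma\le\rho$. Let $\tau:=\min\{a,b\}-1>0$ and $\kappa:=C_1^{1/\tau}$. Decrease $\rho$ so that $C_1\rho^\tau\le1/2$ and $\kappa\rho\le1/e$. Then $\ell(t):=\lambda(\kappa t)$ is nonnegative and decreasing on $[0,\rho]$. Define
\[
U:=\{x:\|x-\bar x\|+2C_1d_S(x)\le\rho\},\qquad V:=\{y:\|y-\bar x\|+2C_1d_X(y)\le\rho\}.
\]
These are neighborhoods of $\bar x$ with $U\subseteq V\subseteq\B_\rho$.

\begin{lemma}\label{lem:cycle}
There are $\bar\sigma\in(0,\rho]$ and $C_2>0$ such that, for $(x,y)\in U\times V$ and $\sigma\le\bar\sigma$, the call $\Cycle(x,y,\sigma)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The iterates remain in $U\times V$. Each accepted upper step has length at most $C_1d_S$, measured at its starting point, and at least halves $d_S$. The same holds for lower steps with $d_X$.
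\item Each accepted upper step starts at a point with $\ell(d_S)\le\lambda(\sigma)+C_2$ and increases $\ell(d_S)$ by at least $\log b$. The same holds for lower steps with $d_X$ and $\log a$.
\item The cycle terminates, and its output $(x',y')$ satisfies $\max\{d_S(x'),d_X(y')\}\le C_1\sigma^{1/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The length bounds and the halving follow from Lemmas~\ref{lem:lower} and~\ref{lem:upper}(i) and the choice of $\rho$. They show that the functions defining $U$ and $V$ do not increase, which proves (i).

For an accepted upper step, $\kappa d_S(x^+)\le\kappa C_1d_S(x)^b\le(\kappa d_S(x))^b$ and $d_S(x)\ge\sigma^{1/8}/C_1$. For a lower step, $\kappa d_X(y^+)\le(\kappa d_X(y))^a$ and $d_X(y)\ge R_L(y)/C_1\ge\sigma^{3/\nu}/C_1$. By \eqref{eq:lambda} this proves (ii), and (ii) implies termination. The output bounds follow from Lemma~\ref{lem:upper}(ii) and the second estimate of Lemma~\ref{lem:lower}.
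\end{proof}

By part (i), any chain of accepted upper steps from $x$, even across several cycles, has total length at most $2C_1d_S(x)$. Likewise, any chain of lower steps from $y$ has total length at most $2C_1d_X(y)$.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:growth} and~\ref{as:holder} hold at $\bar x\in S$, and let $x^0\in U$ and $\sigma_0\le\bar\sigma$. Then method \eqref{eq:local} is well defined, the number of subproblems per cycle is bounded, and $x^k$ converges to some $x^\infty\in S$. Every accepted upper step from $x$ to $x^+$ satisfies
\begin{equation}\label{eq:Qorder}
d_S(x^+)\le Cd_S(x)^b,\qquad \|x^+-x^\infty\|\le C\|x-x^\infty\|^b .
\end{equation}
Moreover, for all small $\varepsilon>0$,
\[
N_F(\varepsilon)\le\frac{\lambda(\varepsilon)}{\log b}+C,\qquad N_f(\varepsilon)\le\frac{\lambda(\varepsilon)}{\log a}+C.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:cycle} applies to every cycle by induction. For $k\ge1$, part (iii) shows that $\ell(d_S(x^k))$ and $\ell(d_X(y^k))$ are at least $\lambda(\sigma_k)-C$. Since $\lambda(\sigma_{k+1})=\lambda(\sigma_k)+\log2$, part (ii) bounds the number of steps in the next cycle by a constant.

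The upper iterates have finite total length and $d_S(x^k)\to0$, so they converge to a point $x^\infty\in S$. The first inequality in \eqref{eq:Qorder} is Lemma~\ref{lem:upper}(i). The second follows from it, since $\|x^+-x^\infty\|\le2C_1d_S(x^+)$ and $d_S(x)\le\|x-x^\infty\|$.

At the upper iterates with $d_S>\varepsilon$, the values $\ell(d_S)$ lie in $[0,\ell(\varepsilon)]$ and are at least $\log b$ apart. This gives the bound on $N_F$. For $N_f$ we may assume that $d_S(x^0)>\varepsilon$. Let $k$ be the last index with $d_S(x^k)>\varepsilon$. Either $k=0$ or $\varepsilon<C_1\sigma_k^{1/8}$, so for small $\varepsilon$,
\begin{equation}\label{eq:last}
\lambda(\sigma_{k+1})\le\lambda(\varepsilon)+C.
\end{equation}
All lower steps taken before $x^{k+1}$ is produced therefore start at points with $0\le\ell(d_X)\le\lambda(\varepsilon)+C$. These values are at least $\log a$ apart, which gives the bound on $N_f$.
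\end{proof}

\section{Globalization and Convergence Analysis}\label{sec4}

We adopt the trial-and-fallback pattern of \cite{BMZZ}, with a different test and a different fallback problem. Put $\Delta_k:=(k+1)^{-2}$.

\paragraph{Newton trial.}
A cycle is successful if it finishes within a growing budget and moves each of $x$ and $y$ by at most $\Delta_k$. Before the trial, $y$ is reset to $x$ if the two are more than $\Delta_k$ apart. The resets make the limit of the upper iterates feasible even when no growth condition holds.

\paragraph{Fallback strategy.}
After an unsuccessful trial we find a point $u$ with
\begin{equation}\label{eq:fallback}
\dist\bigl(0,\partial\Psi_\sigma(u)\bigr)\le\sqrt\sigma,\qquad
\Psi_\sigma:=\frac\varphi\sigma+F+\frac{\sigma^{1/4}}2\|\cdot-x^0\|^2 .
\end{equation}
The function $\Psi_\sigma$ is strongly convex and its smooth part has a locally Lipschitz gradient. Hence finitely many proximal gradient steps with backtracking produce such a point.

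\begin{algorithm}[ht]
\caption{Globalized two-point proximal Newton method}\label{alg:global}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $x^0\in\R^n$. Set $y^0:=x^0$ and $\sigma_0:=1/2$.
\For{$k=0,1,2,\dots$}
\State If $\|x^k-y^k\|>\Delta_k$, replace $y^k$ by $x^k$. \Comment{Reset}
\State Run $\Cycle(x^k,y^k,\sigma_k^2)$, allowing at most $k+3$ subproblems.
\If{it returns $(x,y)$ with $\max\{\|x-x^k\|,\|y-y^k\|\}\le\Delta_k$} \Comment{Success}
\State Set $(x^{k+1},y^{k+1},\sigma_{k+1}):=(x,y,\sigma_k^2)$.
\Else \Comment{Fallback}
\State Set $\sigma_{k+1}:=2^{-k-2}$ and find $u$ satisfying \eqref{eq:fallback} with $\sigma=\sigma_{k+1}$.
\State Set $x^{k+1}:=u$ and $y^{k+1}:=u$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:global} uses $\nu$, but none of $p,q,c,L,\delta$. By construction,
\begin{equation}\label{eq:basic}
\sigma_k\le2^{-k-1},\qquad \|x^{k+1}-y^{k+1}\|\le3\Delta_k .
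\end{equation}

\subsection{Auxiliary Results for Global Convergence}

The first lemma describes the fallback points. Let $x^\dagger:=\Proj_S(x^0)$.

\begin{lemma}\label{lem:fallback}
Let $u_j$ satisfy \eqref{eq:fallback} with $\sigma=\sigma_j\in(0,1)$, where $\sigma_j\to0$.
\begin{enumerate}[label=(\roman*)]
\item Every accumulation point of $\{u_j\}$ lies in $S$. If $S$ is bounded, so is $\{u_j\}$.
\item If Assumptions~\ref{as:growth} and~\ref{as:holder} hold at $x^\dagger$, then $u_j\to x^\dagger$.
\item If they hold at $\bar x\in S$, then $d_S(u_j)\le C\sigma_j^{1/8}$ whenever $u_j\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_j:=\sigma_j^{1/4}$ and $P_j:=(\varphi-\varphi^*)/\sigma_j$. The inequality $\Psi_{\sigma_j}(z)-\Psi_{\sigma_j}(x^\dagger)\le\mu_j^2\|z-x^\dagger\|$ holds at $z=u_j$ by \eqref{eq:fallback}, and hence on $[x^\dagger,u_j]$ by convexity. Explicitly,
\begin{equation}\label{eq:segment}
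P_j(z)+F(z)-F^*+\mu_j\ip{x^\dagger-x^0}{z-x^\dagger}+\frac{\mu_j}2\|z-x^\dagger\|^2\le\mu_j^2\|z-x^\dagger\|.
\end{equation}
Suppose that $z_j\in[x^\dagger,u_j]$ is bounded along a subsequence. Then \eqref{eq:segment} and $P_j\ge0$ give $\varphi(z_j)\to\varphi^*$ and $\limsup F(z_j)\le F^*$ along it. By lower semicontinuity its accumulation points lie in $S$, so $d_S(z_j)\to0$. Taking $z_j=u_j$ proves the first claim of (i).

Now suppose that $\|u_j-x^\dagger\|\ge R>0$ for infinitely many $j$. For these $j$, choose $z_j\in[x^\dagger,u_j]$ at distance $R$ from $x^\dagger$. Since $d_S(z_j)\to0$, we get $R\le\operatorname{diam}S$, which completes (i). Under the hypotheses of (ii), decrease $R$ so that \eqref{eq:total}, with reference point $x^\dagger$, applies at $z_j$. The projection property of $x^\dagger$ gives $\ip{x^\dagger-x^0}{z_j-x^\dagger}\ge-\|x^\dagger-x^0\|d_S(z_j)$. Dividing \eqref{eq:segment} by $\mu_j$, we find
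\[
R^2/2\le(C+R)\mu_j+\|x^\dagger-x^0\|d_S(z_j)\to0 .
\]
This contradiction proves (ii).

For (iii), condition \eqref{eq:fallback} provides $v\in\partial(P_j+F)(u_j)$ with $\|v\|\le C\sigma_j^{1/4}$. Apply \eqref{eq:distance} and use $q<3$.
\end{proof}

The second lemma shows, without any growth condition, that each point of $X$ almost minimizes the lower-level model.

\begin{lemma}\label{lem:outer}
Fix $\bar x,s\in X$, and suppose that $\nabla^2f$ is $\nu$-H\"older continuous near $\bar x$. If $y,u$ are near $\bar x$, $\sigma$ is small and $R_L(y)\le\sigma^{3/\nu}$, then $m_y(s)-m_y(u)\le C\sigma^{3/2}$.
\end{lemma}
\begin{proof}
Let $R:=R_L(y)$ and $l_y:=f(y)+\ip{\nabla f(y)}{\cdot-y}+g$. By \eqref{eq:residual}, $y-\widehat y\in\partial l_y(\widehat y)$. Also $l_y(\widehat y)\ge\varphi(\widehat y)-CR^2\ge\varphi^*-CR^2$. Hence $l_y\ge\varphi^*-CR$ at both $u$ and $s$, and in particular $m_y(u)\ge\varphi^*-CR$.

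The function $D(t):=f(y+t(s-y))-f(y)-t\ip{\nabla f(y)}{s-y}$ is convex, with $D(0)=0$ and $D(1)=\varphi^*-l_y(s)\le CR$. Put $T:=\frac12\ip{\nabla^2f(y)(s-y)}{s-y}$. For small $t>0$, Taylor's formula and convexity give
\[
Tt^2-Ct^{2+\nu}\le D(t)\le CRt.
\]
The choice $t=\sigma^{3/(2\nu)}$ yields $T\le C\sigma^{3/2}$. Since $m_y(s)=l_y(s)+T\le\varphi^*+T$, the claim follows.
\end{proof}

\subsection{Global Convergence}

\begin{theorem}\label{thm:global}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg:global} under the standing assumption.
\begin{enumerate}[label=(\roman*)]
\item If the fallback is used infinitely often, every accumulation point of $\{x^k\}$ lies in $S$.
\item Otherwise, $\{x^k\}$ converges to a point $\bar x\in X$, and $\bar x\in S$ if $\nabla^2f$ is $\nu$-H\"older continuous near $\bar x$.
\end{enumerate}
In both cases, $\{x^k\}$ is bounded if $S$ is bounded.
\end{theorem}
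\begin{proof}
In case (i), the distance from $x^k$ to the most recent fallback point tends to zero, because $\sum\Delta_k<\infty$. Lemma~\ref{lem:fallback}(i) then gives both the optimality and the boundedness claims.

In case (ii), summability shows that $x^k\to\bar x$ for some $\bar x$. For large $k$, let $(x^k,y^k)$ denote the output of the cycle, before any reset. Then $y^k\to\bar x$ by \eqref{eq:basic}, and $R_L(y^k)\le\sigma_k^{3/\nu}$. Thus $\bar x\in X$. The rejected step $x^k+d^k$ that ended the cycle has $\|d^k\|\le\sigma_k^{1/8}$. By \eqref{eq:step}, there are subgradients $\zeta^k$ of $m_{y^k}/\sigma_k$ at $x^k+d^k$ with $\zeta^k\to-\nabla F(\bar x)$. Under the H\"older condition, Lemma~\ref{lem:outer} gives, for each fixed $s\in X$,
\[
\ip{\zeta^k}{s-x^k-d^k}\le\frac{m_{y^k}(s)-m_{y^k}(x^k+d^k)}{\sigma_k}\le C\sqrt{\sigma_k}.
\]
In the limit, $\ip{\nabla F(\bar x)}{s-\bar x}\ge0$ for all $s\in X$. Hence $\bar x\in S$.
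\end{proof}

We can now prove the main convergence theorem. Its constants may depend on the run.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg:global}, and let $\bar x$ be an accumulation point at which Assumptions~\ref{as:growth} and~\ref{as:holder} hold. Then $x^k\to\bar x\in S$. From some iteration on, every trial is successful and uses a bounded number of subproblems, and every accepted upper step from $x$ to $x^+$ satisfies
\[
d_S(x^+)\le Cd_S(x)^b,\qquad\|x^+-\bar x\|\le C\|x-\bar x\|^b.
\]
Moreover, as $\varepsilon\downarrow0$,
\[
N_F(\varepsilon)\le\frac{\lambda(\varepsilon)}{\log b}+O(1),\qquad
N_f(\varepsilon)\le\frac{\lambda(\varepsilon)}{\log a}+O\Bigl(\log^*\frac1\varepsilon\Bigr).
\]
If both Hessians are locally $\nu$-H\"older continuous and Assumption~\ref{as:growth} holds at each point of $S$, then such an accumulation point exists for every $x^0$, even if $S$ is unbounded.
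\end{theorem}
\begin{proof}
By Theorem~\ref{thm:global}, $\bar x\in S$. Let $C_3\ge C_1$ be at least the constant in Lemma~\ref{lem:fallback}(iii), and consider the property
\begin{equation}\label{eq:invariant}
(x^k,y^k)\in U\times V,\qquad\max\{d_S(x^k),d_X(y^k)\}\le C_3\sigma_k^{1/8}.
\end{equation}
A reset preserves it, since $U\subseteq V$ and $d_X\le d_S$.

By \eqref{eq:basic}, we can choose a large $K$ such that iteration $K-1$ produces $(x^K,y^K)\in U\times V$ with $x^K\in B$, and such that $\sigma_k\le\bar\sigma$ and $2C_1C_3\sigma_k^{1/8}\le\Delta_k$ for all $k\ge K$. If iteration $K-1$ used the fallback, Lemma~\ref{lem:fallback}(iii) gives \eqref{eq:invariant} at $K$. If it was successful, then $R_L(y^K)\le\sigma_K^{3/\nu}$ and an upper step from $x^K$ was rejected. Lemmas~\ref{lem:lower} and~\ref{lem:upper}(ii) then give the same conclusion.

Suppose that \eqref{eq:invariant} holds at some $k\ge K$. Then $\ell(d_S(x^k))$ and $\ell(d_X(y^k))$ are at least $\lambda(\sigma_k)-C$. By Lemma~\ref{lem:cycle}(ii), the cycle needs at most $n_0$ subproblems, where $n_0$ is independent of $k$ and $K$. We may therefore also require $K\ge n_0$. The cycle moves each point by at most $2C_1C_3\sigma_k^{1/8}\le\Delta_k$. So the trial is successful, and Lemma~\ref{lem:cycle} gives \eqref{eq:invariant} at $k+1$.

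By induction, all trials from $K$ on are successful. Resets do not change the upper iterates. The proof of Theorem~\ref{thm:local} thus gives their convergence, necessarily to $\bar x$, together with the $Q$-order estimates and the bound on $N_F$.

To bound $N_f$, we may assume that $d_S(x^K)>\varepsilon$. Let $k_\varepsilon$ be the last index with $d_S(x^k)>\varepsilon$. By \eqref{eq:invariant}, estimate \eqref{eq:last} holds at $k_\varepsilon$. Since $\sigma_k=\sigma_K^{2^{k-K}}$, it follows that $k_\varepsilon=O(\lambda(\varepsilon))$. After a reset at iteration $k\ge K$, and until the next reset, the two sequences stay within $4C_1C_3\sigma_k^{1/8}$ of each other. For large $k$ this is less than $\Delta_{2^k}$, so the next reset comes after iteration $2^k$. Hence there are $O(\log^*(1/\varepsilon))$ resets up to iteration $k_\varepsilon$.

Split the iterations $K,\dots,k_\varepsilon$ into blocks, starting a new block at each reset. In a block $i,\dots,j-1$, the quantity $\ell(d_X)$ is initially at least $\lambda(\sigma_i)-C$, and every lower step starts where it is at most $\lambda(\sigma_j)+C_2$. The block therefore uses at most
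\[
\frac{\lambda(\sigma_j)-\lambda(\sigma_i)}{\log a}+C
\]
evaluations of $f$. Summing over the blocks and applying \eqref{eq:last} proves the bound on $N_f$.

For the last assertion, if the fallback is used infinitely often, then $x^\dagger$ is an accumulation point by Lemma~\ref{lem:fallback}(ii). Otherwise $\{x^k\}$ converges to a point of $S$ by Theorem~\ref{thm:global}(ii). In either case both assumptions hold at the point obtained.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} concerns a new method, and makes no claim about SiB-Newton under the weaker assumptions. The exponents $8$ and $3/\nu$ in Algorithm~\ref{alg:cycle} are chosen to cover all admissible $p$ and $q$ at once. They do not affect the leading terms of the counts, but they demand high accuracy, and we make no claim about performance in floating-point arithmetic.
\end{remark}

\section{Optimality of the Rates}\label{sec5}

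We use a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}. Unlike the bounds in \cite{ASS,BB}, ours holds in a fixed dimension and identifies the leading constants. In this section the endpoint $2+\nu$ is allowed for $p$ and $q$, so that $a,b\in[1,2]$.

We first need a convex function whose growth has order exactly $p$ at many places. For $t\in[0,1)$ with binary digits $t^{(1)},t^{(2)},\dots$, not eventually all equal to one, define
\[
\Gamma(t):=\sum_{j\ge1}t^{(j)}2^{-(p-1)j}.
\]
Since $p\ge2$, we have $\sum_{j>i}2^{-(p-1)j}\le2^{-(p-1)i}$. Hence $\Gamma$ is nondecreasing, takes values in $[0,1]$, and varies by at most $r^{p-1}$ on each dyadic interval $[t,t+r)$. Conversely, for $t<t'$ the interval $[t,t']$ contains a dyadic interval of length greater than $(t'-t)/4$. Comparing its left endpoint with its midpoint gives
\begin{equation}\label{eq:Gamma}
\Gamma(t')-\Gamma(t)\ge\bigl((t'-t)/8\bigr)^{p-1}.
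\end{equation}
Let $G_p(t):=\int_0^t\Gamma$ on $[0,1]$, and $G_p:=+\infty$ elsewhere. This function is closed and convex, and it is $1$-Lipschitz on $[0,1]$. If $h$ is convex and differentiable and $t_*\in(0,1)$ minimizes $h+G_p$, then integration of \eqref{eq:Gamma} gives
\begin{equation}\label{eq:Ggrowth}
(h+G_p)(t)-(h+G_p)(t_*)\ge\frac{|t-t_*|^p}{p\,8^{p-1}}\qquad(t\in\R).
\end{equation}

Let $I\subseteq(0,1)$ be an open dyadic interval with length $r$ and midpoint $t$, and let $h\in C^\infty(\R)$. Call $(h,I)$ \emph{admissible} if
\[
h''>0\ \text{ on }\R,\qquad h''=r^\nu\ \text{ on }I,\qquad h'(t)=-\Gamma(t).
\]
The next lemma lets the oracle move the minimizer without changing $h$ outside $I$.

\begin{lemma}\label{lem:refine}
There are absolute constants $\theta,C>0$ with the following property. For every admissible $(h,I)$ there are three disjoint open dyadic intervals in $(t,t+r/8)$, of a common length $r^+\ge\theta r^a/2$, such that each of them, say $J$, belongs to an admissible pair $(h^+,J)$ with
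\[
\operatorname{supp}(h^+-h)\subset I,\qquad |(h^+-h)'''|\le Cr^{\nu-1}.
\]
\end{lemma}
\begin{proof}
Fix a smooth even function $W$ supported in $[-\frac14,\frac14]$, with $W''\ge-1$ everywhere and $W''=-1$ on $[-\frac18,\frac18]$. It is obtained by integrating twice an even function with these properties and with integral zero. Then $W'(u)=-u$ on $[-\frac18,\frac18]$. Fix also a smooth $\chi$, supported in $(-\frac12,\frac12)$, with $\chi(u)=u$ on $[-\frac14,\frac14]$. Choose $\theta\in(0,1/32]$ with $7\theta\max|\chi''|\le1/2$.

Let $r^+$ be the largest integer power of two not exceeding $\theta r^a$. The three intervals are $(t+(i-1)r^+,t+ir^+)$ for $i=1,2,3$. As $4r^+\le r/8$, the interval $[t,t+4r^+)$ is dyadic, and it contains all three. The midpoint $t^+$ of the chosen interval $J$ therefore satisfies
\[
0\le\Gamma(t^+)-\Gamma(t)\le(4r^+)^{p-1}\le4\theta r^{1+\nu}.
\]
Set
\[
\gamma:=(r^+/r)^\nu\in(0,1),\qquad u^+:=\frac{t^+-t}r,\qquad \beta:=-\gamma u^+-\frac{\Gamma(t^+)-\Gamma(t)}{r^{1+\nu}},
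\]
so that $|\beta|\le7\theta$. Define
\[
h^+(t+ru):=h(t+ru)+r^{2+\nu}\bigl[(1-\gamma)W(u)+\beta\chi(u)\bigr]\qquad(u\in\R).
\]
The claims on the support and the third derivative are immediate. On $I$ we have
\[
(h^+)''(t+ru)=r^\nu\bigl[1+(1-\gamma)W''(u)+\beta\chi''(u)\bigr].
\]
The bracket is at least $\gamma$ for $|u|\le\frac14$ and at least $\frac12$ otherwise. It equals $\gamma$ for $|u|\le\frac18$, so $(h^+)''=(r^+)^\nu$ on $J$. Finally, $(h^+)'(t^+)=-\Gamma(t)+r^{1+\nu}(\gamma u^++\beta)=-\Gamma(t^+)$.
\end{proof}

Start from the admissible pair $I_0=(0,1)$, $h_0(t)=\frac12(t-\frac12)^2-\Gamma(\frac12)t$. Apply Lemma~\ref{lem:refine} repeatedly, with arbitrary choices, to obtain pairs $(h_k,I_k)$ with lengths $r_k$ and midpoints $t_k$. The closure of $I_{k+1}$ lies in $I_k$, so the intervals shrink to a point $t_*\in(0,1)$.

\begin{lemma}\label{lem:limit}
The functions $h_k$ converge to a strictly convex $h\in C^2(\R)$ whose second derivative is $\nu$-H\"older continuous, with a constant depending only on $\nu$. The point $t_*$ minimizes $h+G_p$. If $t\notin I_k$, then $h=h_k$ near $t$, and $|t-t_*|\ge r_k/4$.
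\end{lemma}
\begin{proof}
By Lemma~\ref{lem:refine}, $h_{k+1}-h_k$ has $C^2$-norm at most $Cr_k^\nu$, and $r_{k+1}\le r_k/8$. So the limit exists in $C^2$ and is convex. The supports of $h_{j+1}-h_j$, $j\ge k$, lie in one compact subset of $I_k$. Thus $h=h_k$ near every point outside $I_k$. In particular $h''>0$ except possibly at $t_*$, so $h$ is strictly convex.

We have $h'''=0$ outside $I_0$. For $t\in I_k\setminus I_{k+1}$,
\[
|h'''(t)|=|(h_{k+1}-h_k)'''(t)|\le Cr_k^{\nu-1}\le C|t-t_*|^{\nu-1}.
\]
Integrating, and using the continuity of $h''$ at $t_*$, gives the H\"older bound. Next, $-h_k'(t_k)=\Gamma(t_k)\in\partial G_p(t_k)$, and the graph of $\partial G_p$ is closed. Hence $-h'(t_*)\in\partial G_p(t_*)$. The distance bound follows from $t_*\in(t_k,t_k+r_k/8)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1]$ and $p,q\in[2,2+\nu]$. There are a proper closed convex function $g$ on $\R^3$ and constants $c,L,C>0$ with the following property. For every deterministic second-order method there are convex functions $f$ and $F$, with $\nu$-H\"older Hessians of constant $L$, such that $S$ is a single point $\bar x$, the two growth inequalities of Assumption~\ref{as:growth} hold with $\delta=1/2$, and for all small $\varepsilon>0$,
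\[
N_f(\varepsilon)\ge\begin{cases}\lambda(\varepsilon)/\log a-C,&p<2+\nu,\\ C^{-1}\log(1/\varepsilon),&p=2+\nu,\end{cases}
\qquad
N_F(\varepsilon)\ge\begin{cases}\lambda(\varepsilon)/\log b-C,&q<2+\nu,\\ C^{-1}\log(1/\varepsilon),&q=2+\nu.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $(h,t_*)$ be given by Lemma~\ref{lem:limit}, and let $(\widetilde h,\widetilde t_*)$ come from the same construction with $q$ in place of $p$. The choices of intervals are specified below. Put
\[
g(x):=\begin{cases}G_p(x_1),&x_3\ge G_q(x_2),\\+\infty,&\text{otherwise},\end{cases}\qquad
f(x):=h(x_1),\qquad F(x):=\widetilde h(x_2)+x_3 .
\]
Then $X=\{t_*\}\times\operatorname{epi}G_q$, and $S$ consists of $\bar x=(t_*,\widetilde t_*,G_q(\widetilde t_*))$. On $\operatorname{dom}g$ we have $d_X(x)=|x_1-t_*|$, so \eqref{eq:Ggrowth} gives the lower-level growth. For $x\in X\cap\B_{1/2}$, the slack $\omega:=x_3-G_q(x_2)$ lies in $[0,1]$, and
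\[
F(x)-F^*\ge\omega+\frac{|x_2-\widetilde t_*|^q}{q\,8^{q-1}},\qquad \|x-\bar x\|\le\omega+2|x_2-\widetilde t_*|.
\]
This gives the upper-level growth.

Now run the method. At its $k$-th evaluation of $f$, choose $I_k$ among the three candidates so that it contains the first coordinate of neither the query point nor the current estimate. Answer the query using $h_k$. Treat evaluations of $F$ in the same way, using second coordinates. If $f$ is evaluated only $K<\infty$ times, choose $I_{K+1}$ after the run so that infinitely many estimates have their first coordinate outside it, and make the later choices arbitrarily. Do the same for $F$. By Lemma~\ref{lem:limit}, all answers agree with the limit functions. The run just described is therefore the run of the method on this one problem.

Suppose that $\varepsilon<r_k/4$. If $f$ is evaluated at least $k$ times, the estimate in the round of the $k$-th evaluation has error greater than $\varepsilon$, by Lemma~\ref{lem:limit}. Otherwise, infinitely many estimates do. In both cases $N_f(\varepsilon)\ge k$. Lemma~\ref{lem:refine} gives
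\[
\log(1/r_{k+1})\le a\log(1/r_k)+\log(2/\theta),\qquad r_0=1.
\]
Thus $\log(1/r_k)\le Ca^k$ if $a>1$, and $\log(1/r_k)\le Ck$ if $a=1$. Taking the largest $k$ with $\varepsilon<r_k/4$ proves the bound on $N_f$. The proof for $N_F$ is identical.
\end{proof}

Growth with exponent $2+\nu$ implies growth with every larger exponent near $\bar x$, so the logarithmic lower bounds persist beyond the endpoint. For $p,q\ge2$, superlinear convergence can therefore be guaranteed on the whole class exactly when $\max\{p,q\}<2+\nu$. In that range, Theorem~\ref{thm:local} matches Theorem~\ref{thm:lower} up to additive constants. Since $h$ is strictly convex in the construction, the structural hypothesis $f=h\circ A$ of \cite{BMZZ} improves neither the range nor the leading constants.

\end{document}
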